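\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{On the exact rate of approximation of analytic functions by tanh neural networks with two hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Omega\subsetneq\CC$ be a convex neighbourhood of $[-1,1]$, symmetric about the real axis, and let $\Omega\setminus[-1,1]$ be conformally equivalent to $\{1<|w|<\rho\}$. We prove that tanh networks with two hidden layers of widths $n_1,n_2\to\infty$ approximate real functions that are bounded and analytic on $\Omega$ with error $\rho^{-(1-o(1))n_1n_2}$, in each fixed norm $W^{k,\infty}([-1,1])$. This is the rate of the best linear space with equally many parameters. For polyellipses in $d$ variables the error is $\exp(-(\gamma-o(1))(n_1n_2)^{1/d})$ with an explicit $\gamma$. Both constants are optimal among networks with weights up to $\exp(\exp(o((n_1n_2)^{1/d})))$. They are optimal among networks with arbitrary weights if $k$ grows faster than $(n_1+n_2)^{1/d}$ and $k\ln k=o((n_1n_2)^{1/d})$. On an interval, and for weights up to $\exp(\exp(o(U)))$, two layers of equal width are an asymptotically best arrangement of $U$ neurons among all depths.
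\end{abstract}

\end{frontmatter}

\section{Introduction}

Neural networks with the hyperbolic tangent activation are a common ansatz in scientific computing, for instance in physics-informed learning \cite{RPK}. The networks used there tend to have few layers, and the functions they represent are often analytic. It is therefore natural to ask how much accuracy such a network can deliver on an analytic target.

De Ryck, Lanthaler and Mishra \cite[Corollary 5.6]{DLM} proved that two hidden tanh layers of width $O(N)$ approximate an analytic function of $d$ variables with error $O(\exp(-cN^{1/(d+1)}\ln N))$ in $W^{k,\infty}$. In the uniform norm, Mhaskar \cite{Mh} had obtained $O(\exp(-cN^{1/d}))$ with one hidden layer. Exponential rates are also known for deep networks with ReLU and other activations, see \cite{EW,OSZ,OSX,LSW,HZ} and references therein. These works leave several questions open.
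\begin{itemize}
\item Two hidden layers of width $N$ have about $N^2$ weights, but the above rates for tanh networks are no better than those of polynomial spaces of dimension $O(N)$. For functions of finite smoothness, ReLU networks are known to profit from the quadratic number of weights \cite{SYZ}.
\item When convergence is exponential, a constant factor in the size of the network changes the error by a power. A comparison with spectral methods thus requires the constant in the exponent. For linear methods on an interval this constant is a classical conformal invariant \cite{Er,Wi}. To our knowledge it has not been determined for tanh networks.
\item Lower bounds from nonlinear widths \cite{DHM} assume that the weights depend continuously on the target. A discontinuous choice can give better rates \cite{Ya}, so these bounds do not tell how far the results of \cite{DLM} can be improved.
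\end{itemize}

This paper answers these questions for the architecture of \cite{DLM}. We consider functions that are bounded and analytic on a convex, symmetric neighbourhood of $[-1,1]$ if $d=1$, or on a Bernstein polyellipse if $d\ge2$. For two hidden layers of width $N$, we show that the worst-case error is
\begin{equation}\label{eq:intro}
\exp\big(-(\gamma+o(1))N^{2/d}\big),\qquad \gamma=\Big(d!\prod_{i=1}^d\ln\rho_i\Big)^{1/d},
\end{equation}
where the $\rho_i$ are conformal parameters of the domain. So the power $1/(d+1)$ in \cite{DLM} can be raised to $2/d$, and asymptotically each weight is worth one dimension of an optimal linear space.

The networks that attain \eqref{eq:intro} have weights of size $\exp(N^{O(1)})$. The matching lower bound needs no continuity. In the uniform norm it allows weights up to $\exp(\exp(o(N^{2/d})))$, and in $W^{k,\infty}$ with $k/N^{1/d}\to\infty$ it allows arbitrary weights. We do not settle the case of arbitrary weights and fixed $k$.

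Section \ref{sec:2} fixes the notation. Section \ref{sec:3} shows how two hidden layers emulate a polynomial at a cost of about one weight per coefficient. Section \ref{sec:4} adapts the first layer to a convex domain. The upper and lower bounds are stated and proved in Section \ref{sec:5}, and Section \ref{sec:6} relates them to earlier work.

\section{Preliminaries}\label{sec:2}

\subsection{Multi-indices and Sobolev norms}

We use standard multi-index notation and write $I=[-1,1]$. A set $\Lambda\subset\N_0^d$ is a \emph{lower set} if $\nu'\le\nu\in\Lambda$ implies $\nu'\in\Lambda$. For $\lambda\in(0,\infty)^d$ and $T>0$ let $\Lambda(\lambda,T)=\{\nu\in\N_0^d:\lambda\cdot\nu\le T\}$. Comparing the union of the cubes $\nu+[0,1)^d$ with two simplices gives
\begin{equation}\label{eq:count}
T^d\le d!\,\lambda_1\cdots\lambda_d\,|\Lambda(\lambda,T)|\le(T+\lambda_1+\dots+\lambda_d)^d .
\end{equation}
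We set $\|f\|_{W^{k,\infty}}=\max_{|\alpha|\le k}\sup_{I^d}|D^\alpha f|$. For sets $\mathcal K,\cG$ of smooth functions on $I^d$, the worst-case error is
\[
\Err_k(\mathcal K,\cG)=\sup_{f\in\mathcal K}\inf_{g\in\cG}\|f-g\|_{W^{k,\infty}} .
\]

\subsection{Analytic functions}\label{sec:an}

An open set $\Omega\subsetneq\CC$ is \emph{admissible} if it is convex, is invariant under conjugation and contains $I$. An example is the Bernstein ellipse $E_\rho$, $\rho>1$, which is bounded by the curve $\{(w+w^{-1})/2:|w|=\rho\}$.

We recall some facts on conformal maps \cite{Ah,Du}. For admissible $\Omega$ there is a conformal map $\chi$ from the unit disc $\mathbb D$ onto $\Omega$ that is real and increasing on $(-1,1)$ and satisfies $\chi^{-1}(I)=[-\kappa,\kappa]$ for some $\kappa<1$. The domain $\Omega\setminus I$ is conformally equivalent to an annulus $\{1<|w|<\rho(\Omega)\}$, and $\rho(\Omega)$ is a continuous, strictly decreasing function of $\kappa$. Since $\rho(E_\rho)=\rho$, the domains $\Omega$ and $E_{\rho(\Omega)}$ have the same $\kappa$. Hence there is a conformal bijection
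\[
Z:E_{\rho(\Omega)}\to\Omega
\]
that commutes with conjugation and maps $I$ increasingly onto $I$.

We call an admissible set \emph{regular} if it is bounded by an analytic Jordan curve of positive curvature. Convexity gives $\operatorname{Re}(1+z\chi''/\chi')>0$ on $\mathbb D$. So the sets $\Omega^s=\chi(s\mathbb D)$, $\kappa<s<1$, are regular and relatively compact in $\Omega$, and
\begin{equation}\label{eq:exhaust}
\rho(\Omega^s)\to\rho(\Omega)\qquad(s\to1).
\end{equation}

For a product $\Omega=\Omega_1\times\dots\times\Omega_d$ of admissible sets, $\cA(\Omega)$ denotes the set of holomorphic functions on $\Omega$ that are real on $I^d$ and bounded by $1$ in modulus. We put
\[
\rho_i=\rho(\Omega_i),\qquad \gamma(\Omega)=\Big(d!\prod_{i=1}^d\ln\rho_i\Big)^{1/d}.
\]
The Chebyshev polynomials satisfy $T_j((w+w^{-1})/2)=(w^j+w^{-j})/2$, so $|T_j|\le r^j$ on $E_r$. If every $\Omega_i$ is a Bernstein ellipse, then each $f\in\cA(\Omega)$ has an expansion
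\begin{equation}\label{eq:cheb}
f(z)=\sum_{\nu\in\N_0^d}a_\nu\prod_{i=1}^dT_{\nu_i}(z_i),\qquad |a_\nu|\le2^d\rho^{-\nu},
\end{equation}
by \cite[Theorem 8.1]{Tr} applied in each variable.

\subsection{Neural networks}

Let $\sigma=\tanh$. A \emph{tanh network} with $L$ hidden layers of widths $n_1,\dots,n_L$ is a function $W_{L+1}\circ\sigma\circ W_L\circ\dots\circ\sigma\circ W_1$. Here the $W_l:\R^{n_{l-1}}\to\R^{n_l}$ are affine, $n_0$ is the input dimension, $n_{L+1}=1$, and $\sigma$ acts componentwise. We use the word \emph{weights} for all matrix entries and biases. The network has $\sum_{l=1}^Ln_l$ \emph{neurons} and $\sum_{l=1}^{L+1}n_l(n_{l-1}+1)$ weights, and it is \emph{shallow} if $L=1$. Weights are always real, although we also evaluate networks at complex inputs.

We write $\mathcal N(n_1,n_2,B)$ for the networks on $\R^d$ with two hidden layers of widths $n_1,n_2$ and weights bounded by $B\le\infty$.

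\section{Approximation of polynomials with two hidden layers}\label{sec:3}

In this section $A\ge2$ is a size parameter and $D_A=\{z\in\CC:|z|\le e^A\}$. A quantity is \emph{moderate} if its modulus is at most $\exp(A^c)$, with $c$ depending only on $d$. Sums and products of $A^{O(1)}$ moderate numbers are moderate. Every small parameter below is chosen as the reciprocal of a moderate number. Every neuron we construct is holomorphic on the set where the error bound is stated.

\begin{lemma}\label{lem:basic}
Let $u,w\in\CC$, $c\in\R\setminus\{0\}$ and $\tau>0$.
\begin{enumerate}
\item[(i)] If $\tau|e^u|\le1/2$, then
\[
e_\tau(u):=\frac1{2\tau}\Big(1+\sigma\Big(\frac{u+\ln\tau}2\Big)\Big)=\frac{e^u}{1+\tau e^u}
\quad\text{satisfies}\quad|e_\tau(u)-e^u|\le2\tau|e^u|^2 .
\]
\item[(ii)] If $\tau|u|\le1/2$, then $|\sigma(\tau u)/\tau-u|\le\tau^2|u|^3$.
\item[(iii)] If $|w|\le|c|$, then $|ce^{u+w/c}-ce^u-e^uw|\le|e^u||w|^2/|c|$.
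\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is a direct computation. Parts (ii) and (iii) follow from the power series of $\tanh$ and $\exp$.
\end{proof}

Thus an exponential or an identity with moderate values costs one neuron with moderate weights, at any accuracy whose reciprocal is moderate.

\begin{lemma}\label{lem:subst}
There is $\delta\in(0,e^{-3A}]$, depending only on $A$ and $d$ and with $1/\delta$ moderate, for which the following holds. Let $\Lambda\subset\{|\nu|\le A\}$ be a lower set, and let $p$ be a real polynomial with exponents in $\Lambda$ and coefficients bounded by $e^A$. Then there are moderate real numbers $a_\nu$ with
\[
\Big|p(z)-\sum_{\nu\in\Lambda}a_\nu e^{\delta\nu\cdot z}\Big|\le e^{-3A}\qquad(z\in D_A^d).
\]
Moreover, $|e^{\delta\nu\cdot z}|\le2$ on $D_A^d$ whenever $|\nu|\le A+1$.
\end{lemma}
\begin{proof}
Replace each $z_i$ by $(e^{\delta z_i}-1)/\delta$, which moves it by at most $\delta e^{2A}$. The gradient of $p$ on $(2D_A)^d$ has a moderate bound that is independent of $p$, so a suitable $\delta$ gives the error estimate. Since $\Lambda$ is a lower set, expanding the powers produces only exponents in $\Lambda$, with moderate coefficients. The last claim follows from $(A+1)e^{-2A}<\ln2$.
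\end{proof}

\subsection{Univariate polynomials}

Lemma \ref{lem:subst} and Lemma \ref{lem:basic}(i) give a version of the usual shallow emulation of polynomials, compare \cite{Mh} and \cite[Lemma 3.2]{DLM}.

\begin{corollary}\label{cor:shallow}
Let $s\le A$. There are $s$ neurons whose span, together with the constants, approximates every real univariate polynomial of degree at most $s$ with coefficients bounded by $e^A$ to accuracy $e^{-A}$ on $D_A$. All weights are moderate.
\end{corollary}

By Lemma \ref{lem:basic}(iii), one neuron produces a product $e^uw$ together with a large unwanted term $ce^u$. Removing each such term separately would double the width and halve the exponent of the final error. The next lemma removes all of them with a single neuron.

\begin{lemma}\label{lem:second}
Let $1\le m\le A$. There is a shallow tanh network $S$ with $m+2$ neurons and moderate weights such that
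\[
\Big|S(u,v_0,\dots,v_m)-\sum_{j=0}^mu^jv_j\Big|\le e^{-A}\qquad\text{on }D_A^{m+2}.
\]
\end{lemma}
\begin{proof}
Put $y=e^{\delta u}$ and apply Lemma \ref{lem:subst} to $1,u,\dots,u^m$. Up to an error $(m+1)e^{-2A}\le e^{-A}/2$, the target equals $\sum_{j=0}^my^jw_j$. Here the $w_j$ are linear forms in $v_0,\dots,v_m$ with moderate real coefficients. Let $K\ge2$ be a moderate bound for all $|w_j|$.

For $0<\tau\le K^{-2}$ define $c_j=(-1)^{j-1}\tau^{j-m-1/2}$. Then $|c_j|\ge\tau^{-1/2}\ge K$ for $1\le j\le m$. The finite geometric series gives
\[
\tau^{1/2-m}e_\tau(\delta u)=\sum_{j=1}^mc_jy^j+(-1)^m\tau^{1/2}\frac{y^{m+1}}{1+\tau y}.
\]
Together with Lemma \ref{lem:basic}(iii), this yields
\[
\Big|\sum_{j=1}^mc_j\exp\Big(j\delta u+\frac{w_j}{c_j}\Big)-\tau^{1/2-m}e_\tau(\delta u)-\sum_{j=1}^my^jw_j\Big|\le(2mK^2+4)\tau^{1/2}.
\]
Choose $\tau$ so that the right side is at most $e^{-A}/4$. The $c_j$ are then moderate.

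The term containing $e_\tau$ is one neuron. Replace each of the $m$ exponentials, and the remaining term $w_0$, by one neuron each. By Lemma \ref{lem:basic}(i) and (ii) with a new small parameter, this can be done with total error at most $e^{-A}/4$.
\end{proof}

\begin{remark}
Take $u=x^{n_1}$ and let the $v_j$ be polynomials of degree at most $n_1$. It follows that, for $n_2\ge3$, every real polynomial of degree at most $n_1(n_2-1)$ is a uniform limit on $I$ of networks of widths $n_1,n_2$. These networks have $n_1n_2+2n_1+2n_2+1$ weights.
\end{remark}

\subsection{Multivariate polynomials}

In several variables, one neuron can cancel a whole simplex of unwanted terms.

\begin{lemma}\label{lem:multi}
Let $\omega\in\N^d$ and $s,t\in\N$ with $st\le A$. Let $p$ be a real polynomial with exponents in $\Lambda(\omega,st)$ and coefficients bounded by $e^A$. Then $p$ is approximated to accuracy $e^{-A}$ on $D_A^d$ by a tanh network with moderate weights and two hidden layers of widths $s^d+2d$ and $|\Lambda(\omega,t)|+1$.
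\end{lemma}
\begin{proof}
Put $y_i=e^{\delta z_i}$, $Y_i=y_i^s$ and $\Gamma=\Lambda(\omega,t)$. Division with remainder writes each $\nu\in\Lambda(\omega,st)$ as $\alpha+s\beta$, with $\alpha\in\{0,\dots,s-1\}^d$ and $\beta\in\Gamma$. By Lemma \ref{lem:subst}, $p$ is therefore within $e^{-3A}$ of $\sum_{\beta\in\Gamma}Y^\beta w_\beta$, where each $w_\beta$ is a combination of the $y^\alpha$ with moderate real coefficients. Let $K\ge2$ be a moderate bound for all $|w_\beta|$.

For $0<\tau\le(t!K)^{-2}$ and $\beta\in\N_0^d$ set $c_\beta=\tau^{\omega\cdot\beta-t-1/2}/\beta!$. Then
\[
\tau^{-t-1/2}\exp\Big(\sum_{i=1}^d\tau^{\omega_i}Y_i\Big)=\sum_{\beta\in\N_0^d}c_\beta Y^\beta .
\]
For $\beta\in\Gamma$ we have $c_\beta\ge\tau^{-1/2}/t!\ge K$. For $\beta\notin\Gamma$ we have $c_\beta\le\tau^{1/2}/\beta!$, because $\omega\cdot\beta$ is an integer. Also $|Y_i|\le2$, and $|Y^\beta|\le2$ for $\beta\in\Gamma$. By Lemma \ref{lem:basic}(iii), the expression
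\begin{equation}\label{eq:multi}
\sum_{\beta\in\Gamma}c_\beta\exp\Big(s\delta\beta\cdot z+\frac{w_\beta}{c_\beta}\Big)-\tau^{-t-1/2}\exp\Big(\sum_{i=1}^d\tau^{\omega_i}Y_i\Big)
\end{equation}
differs from $\sum_{\beta\in\Gamma}Y^\beta w_\beta$ by at most $(2|\Gamma|\,t!K^2+e^{2d})\tau^{1/2}$. Choose $\tau$ so that this is at most $e^{-3A}$.

The $|\Gamma|+1$ exponents in \eqref{eq:multi} have modulus at most $2d$. They are linear forms, with moderate coefficients, in the $s^d+2d$ quantities $y^\alpha$, $Y_i$, $z_i$. Replace the outer exponentials by neurons that are accurate for exponents of modulus at most $2d+1$. Then replace each of the $s^d+2d$ quantities by one neuron. All errors are amplified by moderate factors only, so Lemma \ref{lem:basic} allows both steps with moderate weights and total error at most $e^{-3A}$. Finally, $3e^{-3A}\le e^{-A}$.
\end{proof}

\section{Approximation of a conformal basis}\label{sec:4}

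On a domain other than an ellipse, the functions $T_j\circ Z^{-1}$ are a better basis than the polynomials. In this section we approximate those with $j\le n$ by $n+o(n)$ neurons, whose poles we place just outside the domain. The accuracy will be only algebraic in $n$. This suffices because it holds on the whole domain, so the approximation can be iterated.

Let $d=1$, let $\Omega$ be regular and let $\rho=\rho(\Omega)$. We write $\|\cdot\|$ for the supremum norm on $\Omega$, and $\cH$ for the real space of bounded holomorphic functions on $\Omega$ that are real on $I$. Let
\[
\mathcal F_n=\{p\circ Z^{-1}:p\text{ a real polynomial of degree at most }n\}\subset\cH .
\]
Constants $c,C>0$, and the meaning of ``large $n$'', depend only on $\Omega$.

\begin{lemma}\label{lem:first}
There is an absolute constant $c_0$ such that the following holds for large $n$. There is a space $V_n\subset\cH$, spanned by the constants and at most $n+n^{9/10}$ neurons $\sigma(ax+b)$ with $|a|,|b|\le\exp(n^{c_0})$, such that every $F\in\mathcal F_n$ has an approximant $JF\in V_n$ with
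\[
\|F-JF\|\le n^{-2}\|F\|
\]
and with coefficients bounded by $\exp(n^{c_0})\|F\|$.
\end{lemma}
\begin{proof}
Assume $\|F\|=1$. As $\partial\Omega$ is analytic, $Z$ extends conformally to a neighbourhood of $\overline{E_{\rho_*}}$ for some $\rho_*\in(\rho,\rho^2)$, and it is bi-Lipschitz on $\overline{E_{\rho_*}}$. Put $z(w)=Z((w+w^{-1})/2)$. If $F=p\circ Z^{-1}$, the maximum principle for $w^{-n}p((w+w^{-1})/2)$ on $|w|\ge\rho$ gives
\begin{equation}\label{eq:BW}
|F(z(w))|\le\max\{1,|w|/\rho\}^n\qquad(1\le|w|\le\rho_*).
\end{equation}
We use the parameters
\[
\theta=n^{-1/2},\qquad r=\rho e^\theta,\qquad N=n+\lceil n^{3/4}\rceil,\qquad H=n^{-1/8}.
\]

\textbf{Step 1: simple poles with real residues.} The poles of a real neuron have real residues, so we first symmetrize the Cauchy integral. Define
\[
g(w)=F(z(w))\,w\,z'(w),\qquad b(w)=g(w)+g(r^2/w).
\]
Since $g(\bar w)=\overline{g(w)}$, on the circle $|w|=r$ the function $b$ is real and $b(\bar w)=b(w)$. For $x\in\Omega$, the function $K_x(w)=b(w)/(z(w)-x)$ is holomorphic on $\rho e^{1/n}\le|w|\le\rho_*$. By Cauchy's formula its mean over $|w|=r$ is $F(x)+G(x)$, where
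\[
G(x)=\frac1{2\pi i}\oint_{|w|=\rho_*}\frac{g(r^2/w)}{z(w)-x}\,\frac{dw}w .
\]
Here we have moved the contour of the second term from $|w|=r$ to $|w|=\rho_*$. On the new contour $1<|r^2/w|\le\rho$ for large $n$, so $|g(r^2/w)|\le C$. Hence $G$ is holomorphic and bounded by $C$ on a fixed neighbourhood of $\overline\Omega$.

Now average $K_x$ over the $2N$ points $w_l=r\exp(i\pi(l-\frac12)/N)$. This average differs from the mean only through the Laurent coefficients whose index is a nonzero multiple of $2N$. By \eqref{eq:BW},
\[
|K_x|\le Cne^{2n\theta}\ \text{ on }|w|=\rho e^{1/n},\qquad |K_x|\le C(\rho_*/\rho)^n\ \text{ on }|w|=\rho_* .
\]
Cauchy's estimates therefore bound the difference by
\[
Cne^{2n\theta}e^{-2N(\theta-1/n)}+C(\rho_*/\rho)^n(r/\rho_*)^{2N}\le Cne^{-2n^{1/4}}+Ce^{-cn}\le n^{-3}.
\]
For $1\le l\le N$ write $z(w_l)=s_l+ih_l$ with $h_l>0$. The other $N$ points are the conjugates of these. With $\psi_h(u)=(u-ih)^{-1}+(u+ih)^{-1}$ and $a_l=-b(w_l)/(2N)\in\R$, we obtain
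\begin{equation}\label{eq:poles}
\Big\|F+G-\sum_{l=1}^Na_l\psi_{h_l}(\cdot-s_l)\Big\|\le n^{-3},\qquad\sum_{l=1}^N|a_l|\le Ce^{\sqrt n}.
\end{equation}
The bi-Lipschitz bound for $Z$, applied to conjugate points, gives
\begin{equation}\label{eq:heights}
h_l\ge c\min\{l,N+1-l\}/N .
\end{equation}

\textbf{Step 2: from poles to neurons.} The partial fraction expansion of $\tanh$ reads
\[
\sigma_h(u):=\frac\pi{2h}\,\sigma\Big(\frac{\pi u}{2h}\Big)=\sum_{j\ge1\text{ odd}}\psi_{jh}(u).
\]
So one neuron supplies the required pair of poles, along with further poles above and below them. We cancel those of height at most $H$. Let $\mu$ be the M\"obius function and $Q_l=\max\{1,H/h_l\}$. Since $\sum_{q\mid j}\mu(q)=0$ for $j>1$,
\begin{equation}\label{eq:moeb}
\sum_{q\le Q_l\text{ odd}}\mu(q)\sigma_{qh_l}=\psi_{h_l}+R_l,\qquad R_l=\sum_{j>Q_l\text{ odd}}e_{lj}\psi_{jh_l},\quad|e_{lj}|\le Q_l .
\end{equation}
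By \eqref{eq:heights}, the left sides use at most
\[
\sum_{l=1}^N(1+H/h_l)\le N+CHN\ln N\le n+Cn^{7/8}\ln n
\]
neurons. After translation by $s_l$, their slopes and biases are at most $CN$. They do not depend on $F$.

\textbf{Step 3: location of the remaining poles.} The curves $Z(\partial E_r)$ converge to $\partial\Omega$ in $C^2$ as $n\to\infty$. For large $n$ they are therefore convex, with curvature at least $1/R_0$ for a fixed $R_0$. Let $\zeta=s_l+ih_l$, and let $\mathbf n\in\CC$ be the outer unit normal at $\zeta$. By Blaschke's rolling theorem \cite{Bl}, $Z(E_r)$ lies in the open disc of radius $R_0$ about $\zeta-R_0\mathbf n$. Since $\bar\zeta$ is also on the curve, $\operatorname{Im}\mathbf n\ge0$. For $t\ge0$, the point $\zeta+it$ thus has distance
\[
|R_0\mathbf n+it|\ge\sqrt{R_0^2+t^2}
\]
from the centre of that disc.

This has two consequences. First, no neuron of Step 2 has a pole in $Z(E_r)\supset\overline\Omega$. Second, the poles of $R_l(\cdot-s_l)$ have distance at least $2cH^2$ from $\Omega$. Indeed, an odd $j>Q_l$ satisfies $j\ge3$ and $jh_l>H$, so $t=(j-1)h_l\ge2H/3$.

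Let $\Omega^+$ be the $cH^2$-neighbourhood of $\Omega$. On $\Omega^+$, the terms of $R_l(\cdot-s_l)$ with $jh_l\le C$ number $O(N)$ and are each $O(Q_lH^{-2})$. The others are $O(Q_l(jh_l)^{-2})$. As $Q_l\le CN$, the function
\[
\widetilde G=G+\sum_{l=1}^Na_lR_l(\cdot-s_l)
\]
is holomorphic on $\Omega^+$ and bounded there by $Cn^3e^{\sqrt n}$. By \eqref{eq:poles} and \eqref{eq:moeb}, there is a real combination $v$ of the neurons of Step 2, with coefficients at most $CNe^{\sqrt n}$, such that $\|F+\widetilde G-v\|\le n^{-3}$.

\textbf{Step 4: polynomial correction.} The conformal map from $\{|w|>1\}$ onto the exterior of $\overline\Omega$ is Lipschitz. So its level curve $|w|=1+c'H^2$ and the interior of that curve lie in $\Omega^+$ for some $c'>0$. The $j$-th Faber coefficient of $\widetilde G$ is then at most $Cn^3e^{\sqrt n}(1+c'H^2)^{-j}$. The Faber polynomials of a convex set are bounded by $2$ on that set \cite{KP}. Truncating the Faber series at degree $s=\lceil n^{7/8}\rceil$ gives a polynomial $p_*$ with
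\[
\|\widetilde G-p_*\|\le Cn^4\exp(\sqrt n-cn^{5/8})\le n^{-3}.
\]
Thus $\|F-v+p_*\|\le2n^{-3}$. Since $F-v\in\cH$, this remains true when the coefficients of $p_*$ are replaced by their real parts.

As $\Omega$ contains a disc about $0$, these coefficients are at most $C^se^{2\sqrt n}\le e^n$. Corollary \ref{cor:shallow} with $A=n$ gives an approximant $\hat p_*$ of $p_*$ with error $e^{-n}$, using $s$ further neurons that do not depend on $F$. Set $JF=v-\hat p_*$.
\end{proof}

We now expand $f$ in powers of a single element of $V_n$, with coefficients in $V_n$. For polynomials in place of $V_n$, this is the classical Jacobi series \cite{Wal}.

\begin{lemma}\label{lem:jacobi}
For large $n$ there is $\varphi\in V_n$ with
\begin{equation}\label{eq:phi}
|\varphi|\le3(r/\rho)^n\quad\text{on }Z(E_r),\qquad1<r\le\rho,
\end{equation}
such that every $f\in\cA(\Omega)$ has, for every $m\in\N$, a representation
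\[
f=\sum_{j=0}^m\varphi^jv_j+\varphi^{m+1}f_{m+1},\qquad v_j\in V_n,\qquad\|v_j\|,\|f_{m+1}\|\le(52n)^{m+1}.
\]
The coefficients of $\varphi$ and of the $v_j$ are at most $(52n)^{m+1}\exp(n^{c_0})$.
\end{lemma}
\begin{proof}
Let $\varphi_0=2(\rho^n+\rho^{-n})^{-1}T_n\circ Z^{-1}$. Then $\|\varphi_0\|=1$, and $|\varphi_0|\ge1/2$ on $\partial\Omega$ for large $n$. We call its $n$ simple zeros the nodes. By the maximum principle,
\begin{equation}\label{eq:div}
\|g/\varphi_0\|\le2\|g\|\qquad\text{if }g\in\cH\text{ vanishes at the nodes.}
\end{equation}

Let $\Pi:\cH\to\mathcal F_{n-1}$ be interpolation at the nodes. At the zeros of $T_n$, each $T_j$ agrees with $0$ or with $\pm T_{j'}$ for some $j'\le\min\{j,n-1\}$. Hence \eqref{eq:cheb}, applied to $g\circ Z$, gives for large $n$
\[
\|\Pi g\|\le2\|g\|\sum_{j\ge0}\rho^{\min\{j,n\}-j}\le3n\|g\| .
\]

Next we interpolate from $V_n$. Given $g_0=g\in\cH$, set $g_{i+1}=\Pi g_i-J\Pi g_i$. Then $\|g_{i+1}\|\le3n^{-1}\|g_i\|\le\|g_i\|/2$. At the nodes, $J\Pi g_i=g_i-g_{i+1}$. So
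\[
\widetilde\Pi g=\sum_{i\ge0}J\Pi g_i\in V_n
\]
agrees with $g$ at the nodes. It satisfies $\|\widetilde\Pi g\|\le12n\|g\|$, and its coefficients are at most $6n\exp(n^{c_0})\|g\|$.

Put $e=J\varphi_0-\varphi_0$ and $\varphi=J\varphi_0-\widetilde\Pi e\in V_n$. The function $\varphi-\varphi_0=e-\widetilde\Pi e$ vanishes at the nodes and has norm at most $13/n$. By \eqref{eq:div}, $1/2\le|\varphi/\varphi_0|\le3/2$ on $\Omega$ once $n\ge52$. This proves \eqref{eq:phi}.

Finally, set $f_0=f$, $v_j=\widetilde\Pi f_j$ and $f_{j+1}=(f_j-v_j)/\varphi$. By \eqref{eq:div}, $\|f_{j+1}\|\le4\cdot13n\|f_j\|$, and the claims follow by induction.
\end{proof}

\section{Main results}\label{sec:5}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let either $d=1$ and $\Omega$ be admissible, or $d\ge2$ and $\Omega$ be a product of Bernstein ellipses. There is $c_d$, depending only on $d$, such that for every $\eta\in(0,1)$ there is $C=C(\Omega,\eta)$ with the following property. For all $n_1,n_2\ge C$ and all $f\in\cA(\Omega)$ there is $\hat f\in\mathcal N(n_1,n_2,\exp((n_1n_2)^{c_d}))$ with
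\[
\|f-\hat f\|_{W^{k,\infty}}\le k!\,C^k\exp\big(-(1-\eta)\gamma(\Omega)(n_1n_2)^{1/d}\big)\qquad\text{for all }k\in\N_0 .
\]
\end{theorem}
\begin{proof}
By Cauchy's estimates, it suffices to bound $|f-\hat f|$ on a complex neighbourhood of $I^d$ that depends only on $\Omega$ and $\eta$. We may assume that $\eta$ is small and prove the bound with a fixed multiple of $\eta$ in place of $\eta$. Let $A=(n_1n_2)^2$, with $n_1,n_2$ large. Unused neurons receive zero weights.

\textbf{Case 1: $d=1$.} By \eqref{eq:exhaust} we may assume that $\Omega$ is regular. Apply Lemma \ref{lem:jacobi} with $n=n_1-\lceil n_1^{9/10}\rceil$ and $m=n_2-2$. The functions $\varphi,v_0,\dots,v_m$ map $\Omega$ into $D_A$, and they are affine combinations of one set of at most $n_1$ neurons. With $S$ from Lemma \ref{lem:second},
\[
\hat f=S(\varphi,v_0,\dots,v_m)
\]
is therefore a network of widths $n_1,n_2$ with moderate weights. On $Z(E_r)$ with $r=\rho^\eta$, \eqref{eq:phi} gives
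\[
|f-\hat f|\le\big(156\,n\,\rho^{-(1-\eta)n}\big)^{n_2-1}+e^{-A}\le\rho^{-(1-2\eta)n_1n_2}.
\]
This is the claim, since $\gamma(\Omega)=\ln\rho$.

\textbf{Case 2: $d\ge2$.} Fix $q\in\N$ so large that $\omega_i=\lfloor q\ln\rho_i\rfloor\ge(1-\eta)q\ln\rho_i$ for all $i$. Let $s=\lfloor(n_1-2d)^{1/d}\rfloor$, and let $t$ be the largest integer with $|\Lambda(\omega,t)|<n_2$. By \eqref{eq:count},
\[
(1-2\eta)\gamma(\Omega)(n_1n_2)^{1/d}\le st/q\le\gamma(\Omega)(n_1n_2)^{1/d}.
\]
Let $p$ be the part of \eqref{eq:cheb} with $\nu\in\Lambda(\omega,st)$. Its exponents lie in this lower set, and its coefficients are at most $C^{st}\le e^A$. Every omitted index satisfies $\rho^{-\nu}\le e^{-st/q}$. On the product of the ellipses with parameters $\rho_i^\eta$, it follows that
\[
|f-p|\le2^d\sum_{\nu\notin\Lambda(\omega,st)}\rho^{-(1-\eta)\nu}\le2^de^{-(1-2\eta)st/q}\sum_{\nu\in\N_0^d}\rho^{-\eta\nu}.
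\]
The last sum is a constant. Lemma \ref{lem:multi} provides a network $\hat f$ of widths at most $n_1,n_2$, with moderate weights and $|p-\hat f|\le e^{-A}$ on this polyellipse. This proves the claim with $5\eta$ in place of $\eta$.
\end{proof}

\subsection{Lower bound}

The next theorem applies to networks of any depth. Both the architecture and the weights may depend on the target in an arbitrary way.

\begin{theorem}\label{thm:lower}
Let $\Omega$ be a product of $d$ admissible sets and let $\eta\in(0,1)$. There is $C=C(\Omega,\eta)$ with the following property. Let $L\le U\le P$ be positive integers with $P\ge C$. Let $\cG$ be a set of tanh networks, each with at most $L$ hidden layers, $U$ neurons and $P$ weights.
\begin{enumerate}
\item[(i)] If all weights are bounded by $B\ge3$, then
\[
\Err_0(\cA(\Omega),\cG)\ge\exp\big(-(1+\eta)\gamma(\Omega)P^{1/d}-CL\ln(P\ln B)\big).
\]
\item[(ii)] If $P\ge CU$ and $k^d\ge CU$, then, with no condition on the weights,
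\[
\Err_k(\cA(\Omega),\cG)\ge\exp\big(-(1+\eta)\gamma(\Omega)P^{1/d}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We place in $\cA(\Omega)$ a cube of dimension somewhat larger than $P$. We then show that its coordinates, read off from a network, are rational functions of about $P$ variables, exactly or up to a negligible error. Such a map cannot have a very dense image. Constants $C_0,C_1,\dots$ and those implied by $O(\cdot)$ depend only on $\Omega$ and $\eta$. Again it suffices to prove the bounds with a fixed multiple of $\eta$.

\textbf{Step 1: a cube of targets.} Let $\lambda_i=\ln\rho_i$, and let $Z_i$ be the conformal maps of Section \ref{sec:an}. Set
\[
T=(1+\eta)^2\gamma(\Omega)P^{1/d},\qquad\Lambda=\Lambda(\lambda,T),\qquad M=|\Lambda| .
\]
By \eqref{eq:count}, $(1+\eta)^2P\le M=O(P)$. The functions $F_\nu(z)=\prod_iT_{\nu_i}(Z_i^{-1}(z_i))$, $\nu\in\Lambda$, are bounded by $e^T$ on $\Omega$. Hence
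\[
f_a=M^{-1}e^{-T}\sum_{\nu\in\Lambda}a_\nu F_\nu\in\cA(\Omega)\qquad\text{for all }a\in[0,1]^\Lambda .
\]

\textbf{Step 2: reading off the coordinates.} Let $k\ge0$ and $w=\lceil C_0(1+T/(k+1))\rceil$, with $C_0$ large. We claim that there are $w^d$ points $x_j\in I^d$, and linear combinations $S_\nu g$ of the numbers $D^\alpha g(x_j)$ with $|\alpha|\le k$, such that
\begin{equation}\label{eq:S}
S_\nu F_{\nu'}=\delta_{\nu\nu'}\quad(\nu,\nu'\in\Lambda),\qquad|S_\nu g|\le C_1|g|_*,
\end{equation}
where $|g|_*=\max_j\max_{|\alpha|\le k}|D^\alpha g(x_j)|$.

Let $X(t)=(Z_i(\cos t_i))_{i\le d}$. Divide $[0,\pi]^d$ into $w^d$ equal cubes with centres $t^j$, and put $x_j=X(t^j)$. On the $j$-th cube, let $\mathcal Qg$ be the Taylor polynomial of degree $k$ of $g\circ X$ at $t^j$.

This polynomial is unchanged if $g$ is replaced by its own Taylor polynomial $g_j$ of degree $k$ at $x_j$. For complex $z$ we have $|g_j(z)|\le|g|_*\exp(\|z-x_j\|_1)$. The map $X$ is holomorphic and bounded for $|\operatorname{Im}t_i|\le s_0:=\frac12\min_i\lambda_i$. So the Taylor coefficients of $g_j\circ X$ are $O(|g|_*s_0^{-|\alpha|})$. If $C_0\ge\pi/s_0$, summing a geometric series gives $\|\mathcal Qg\|_\infty=O(|g|_*)$, uniformly in $k$.

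For $F=\sum_{\nu\in\Lambda}a_\nu F_\nu$, the function $F\circ X=\sum_\nu a_\nu\prod_i\cos(\nu_it_i)$ is a trigonometric polynomial of degree at most $D=T/\min_i\lambda_i$ in each variable. Bernstein's inequality and Taylor's theorem give
\[
\|F\circ X-\mathcal QF\|_\infty\le\frac{(\pi dD/2w)^{k+1}}{(k+1)!}\|F\circ X\|_\infty\le\frac12\|F\circ X\|_\infty
\]
for large $C_0$, because $(k+1)!\ge((k+1)/e)^{k+1}$. Therefore $|a_\nu|\le2^d\|F\circ X\|_\infty\le2^{d+1}\|\mathcal QF\|_\infty$. Extend the functional $\mathcal QF\mapsto a_\nu$ to all bounded functions by the Hahn--Banach theorem, and compose it with $\mathcal Q$. This proves \eqref{eq:S}.

Now let $\epsilon>\Err_k(\cA(\Omega),\cG)$. For each $a\in[0,1]^\Lambda$ there is $g\in\cG$ with $\|f_a-g\|_{W^{k,\infty}}<\epsilon$, and so
\begin{equation}\label{eq:dense}
\max_{\nu\in\Lambda}|Me^TS_\nu g-a_\nu|\le C_1Me^T\epsilon .
\end{equation}
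Note also that fewer than $2^U\le2^P$ architectures occur in $\cG$.

\textbf{Step 3: proof of (i).} Take $k=0$, so that $w^d=O(P)$. Put
\[
\epsilon_1=\exp(-(P\ln B)^3),\qquad\delta=\epsilon_1(2PB)^{-L-1}.
\]
Lemma \ref{lem:rat} gives a rational function $\tilde\sigma$ of degree $q$, with $\ln q=O(\ln(P\ln B))$, such that $|\sigma-\tilde\sigma|\le\delta$ on $[-2PB,2PB]$. Let $\tilde g$ be the network $g$ with $\sigma$ replaced by $\tilde\sigma$.

By induction on the layer, the neurons of $\tilde g$ have inputs in $[-2PB,2PB]$ and outputs in $[-2,2]$ on $I^d$. Since $\sigma$ is $1$-Lipschitz, the largest deviation $e_l$ between the two networks in layer $l$ satisfies $e_l\le\delta+PBe_{l-1}$. Hence $|g-\tilde g|\le\epsilon_1$ on $I^d$.

Fix an architecture and an input point. The outputs of layer $l$ of $\tilde g$ are rational functions of the weights, with a common denominator that does not vanish for weights in $[-B,B]$. If $\Delta_l$ is the largest degree among their numerators and this denominator, then $\Delta_0=0$ and $\Delta_l\le Pq(\Delta_{l-1}+1)$. So each $\tilde g(x_j)$ has degree at most $(2Pq)^L$. Over a common denominator, $(S_\nu\tilde g)_{\nu\in\Lambda}$ is then a rational map of at most $P$ variables, of degree at most $\Delta=w^d(2Pq)^L$.

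The estimate \eqref{eq:dense} holds for $\tilde g$ with $\epsilon+\epsilon_1$ in place of $\epsilon$. Lemma \ref{lem:warren} with $V=P$, for which $V/(M-V)\le1/\eta$, gives
\[
\epsilon+\epsilon_1\ge\frac{e^{-T}}{4C_1M}(16e\Delta M)^{-1/\eta}\ge\exp\big(-T-C_2L\ln(P\ln B)\big).
\]
The exponent on the right is $O((P\ln B)^2)$ in modulus. For large $P$, $\epsilon_1$ is therefore at most half of the right side, and (i) follows.

\textbf{Step 4: proof of (ii).} Since $\Err_k$ increases with $k$ and $P\ge CU$, we may assume $k\le P$. Fix an architecture and let $y_v$ be the output of neuron $v$. As $\sigma'=1-\sigma^2$,
\[
\partial_iy_v=(1-y_v^2)\sum_u\vartheta_{vu}\,\partial_iy_u ,
\]
where $u$ runs over the preceding layer, or over the inputs, and the $\vartheta_{vu}$ are weights. By induction, $\partial_iy_v$ is a polynomial of degree at most $3L$ in the weights and the neuron outputs. For $|\alpha|\le k$, the derivative $D^\alpha g$ is thus such a polynomial of degree at most $\Delta=2+3Lk=O(P^2)$.

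We treat the neuron outputs at the points $x_j$ as additional free variables. Then $(S_\nu g)_{\nu\in\Lambda}$ lies in the image of a polynomial map of degree at most $\Delta$ in
\[
V=P+Uw^d\le P+C_3U(1+P/k^d)\le(1+\eta)P
\]
variables, provided that $C\ge2C_3/\eta$. Since $M\ge(1+\eta)V$, Lemma \ref{lem:warren} and \eqref{eq:dense} give $\epsilon\ge e^{-T}P^{-C_4}$. For large $P$ this proves (ii).
\end{proof}

\subsection{Exact rates}

\begin{corollary}\label{cor:exact}
Let $\Omega$ be as in Theorem \ref{thm:upper} and let $\min\{n_1,n_2\}\to\infty$. Then
\[
\Err_k\big(\cA(\Omega),\mathcal N(n_1,n_2,B)\big)=\exp\big(-(\gamma(\Omega)+o(1))(n_1n_2)^{1/d}\big)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $k$ is fixed, $\ln B\ge(n_1n_2)^{c_d+1}$ and $\ln\ln B=o((n_1n_2)^{1/d})$;
\item[(b)] $B=\infty$, $k^d/(n_1+n_2)\to\infty$ and $k\ln k=o((n_1n_2)^{1/d})$.
\end{enumerate}
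\end{corollary}
\begin{proof}
Here $L=2$, $U=n_1+n_2$ and $P=n_1n_2+(d+1)n_1+2n_2+1$. So $P\sim n_1n_2$ and $P/U\to\infty$. Combine Theorems \ref{thm:upper} and \ref{thm:lower}.
\end{proof}

For $n_1=n_2=N$, case (b) includes $k=\lceil N^{3/(2d)}\rceil$. On an interval, we can also compare two hidden layers with every other arrangement of the same neurons.

\begin{corollary}\label{cor:neurons}
Let $d=1$, let $\Omega$ be admissible and let $k$ be fixed. Let $\cG_U$ be the set of tanh networks of any depth with at most $U$ neurons and weights bounded by $B$, where $\ln B\ge U^{2c_1}$ and $\ln\ln B=o(U)$. Then
\[
\Err_k(\cA(\Omega),\cG_U)=\rho(\Omega)^{-(1+o(1))U^2/4}\qquad(U\to\infty),
\]
and two hidden layers of width $\lfloor U/2\rfloor$ attain this rate.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For any hidden widths,
\[
\sum_{l<L}n_ln_{l+1}\le\Big(\sum_{l\text{ odd}}n_l\Big)\Big(\sum_{l\text{ even}}n_l\Big)\le U^2/4 .
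\]
So Theorem \ref{thm:lower}(i) applies with $L=U$ and $P=\lceil U^2/4\rceil+3U+1$. The term $L\ln(P\ln B)$ is $o(U^2)$.
\end{proof}

\subsection{Example}\label{sec:ex}

The class used in \cite{DLM}, transferred to $I^d$, is the set $\cA_{Q,R}$ of \emph{$(Q,R)$-analytic} functions. These satisfy $|D^\alpha f|\le QR^{-|\alpha|}|\alpha|!$ on $I^d$ for all $\alpha$. Let $S_R=\{z\in\CC:\operatorname{dist}(z,I)<R\}$.

\begin{corollary}\label{cor:QR}
Let $Q,R>0$ and $n_1=n_2=N\to\infty$, and assume (a) or (b) of Corollary \ref{cor:exact}. Then
\[
\Err_k(\cA_{Q,R},\mathcal N(N,N,B))=
\begin{cases}
\rho(S_R)^{-(1+o(1))N^2},&d=1,\\
\exp(-\Theta(N^{2/d})),&d\ge2 .
\end{cases}
\]
\end{corollary}
\begin{proof}
Cauchy's estimates give $Q\,\cA(S_R\times\dots\times S_R)\subset\cA_{Q,R}$, so Theorem \ref{thm:lower} yields the lower bounds. Conversely, Taylor series extend each $f\in\cA_{Q,R}$ holomorphically to the points at $\ell^1$-distance less than $R$ from $I^d$, with $|f|\le Q/(1-R'/R)$ at distance at most $R'<R$. Hence $\cA_{Q,R}$ lies in a multiple of $\cA(\Omega)$ for a small polyellipse $\Omega$. If $d=1$, the same holds for each of the sets $\Omega=(S_R)^s$ of Section \ref{sec:an}. Theorem \ref{thm:upper} and \eqref{eq:exhaust} give the upper bounds. Constant multiples affect only the output weights, by a constant factor.
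\end{proof}

For $d=1$ the constant is easy to estimate. The curves joining the two boundary components of $S_R\setminus I$ have extremal length $(2\pi)^{-1}\ln\rho(S_R)$ \cite{Ah}. The Euclidean metric bounds this from below by $R^2/(4R+\pi R^2)$, and the subfamily of vertical segments bounds it from above by $R/4$. Thus
\[
\frac{2\pi R}{4+\pi R}\le\ln\rho(S_R)\le\frac{\pi R}2 .
\]
On the other hand, $\cA_{1,R}$ contains $R^2/(R^2+x^2)$. By Bernstein's inverse theorem \cite[Theorem 8.3]{Tr}, polynomials of degree $P$ approximate this function at no better geometric rate than $(R+\sqrt{1+R^2})^{-P}\ge e^{-RP}$. For small $R$, the networks therefore have a better worst-case rate than polynomials with the same number of parameters. The ratio of the exponents tends to $\pi/2$ as $R\to0$, which is the gain known from conformally mapped spectral methods \cite{HT}.

\section{Summary and discussion}\label{sec:6}

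We have found the leading term of the logarithm of the error with which two hidden tanh layers approximate analytic functions, under the conditions of Corollary \ref{cor:exact}. The construction rests on the cancellation of many large terms by one neuron (Lemmas \ref{lem:second} and \ref{lem:multi}) and on a first layer whose poles follow the boundary of the domain (Lemma \ref{lem:first}).

Table \ref{tab:comp} compares the result with the closest earlier ones. In terms of the number $P$ of weights, the order $P^{1/d}$ of the exponent is already attained in \cite{Mh}, and for other activations in \cite{OSZ,HZ}. What we add is that width of order $\sqrt P$ suffices for two tanh layers, that the exact constant is reached, and that a discontinuous choice of the weights does not improve it under the stated conditions. For $d=1$, the rate $\rho(\Omega)^{-(1+o(1))P}$ is that of the Kolmogorov width \cite{Er,Wi}. Corollary \ref{cor:neurons} gives a precise form, on an interval, to the view of \cite{DLM} that great depth is not needed for analytic targets.

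\begin{table}[ht]
\centering
\small
\begin{tabular}{|c|c|c|c|}
\hline
source & activation & hidden layers & error at width $N$\\\hline
\cite{Mh} & smooth & $1$ & $O(\exp(-cN^{1/d}))$\\
\cite{DLM} & tanh & $2$ & $O(\exp(-cN^{1/(d+1)}\ln N))$\\
\cite{LSW} & ReLU & $L$ & at least $cN^{-2L}$\\
Corollary \ref{cor:exact} & tanh & $2$ & $\exp(-(\gamma+o(1))N^{2/d})$\\\hline
\end{tabular}
\caption{Error bounds for analytic functions of $d$ variables. The last row is two-sided, under the conditions on the domain and the weights in Corollary \ref{cor:exact}.}
\label{tab:comp}
\end{table}

Several of our tools have precedents. Splitting a polynomial into blocks is the device of Paterson and Stockmeyer \cite{PS}. Cancelling the leading parts of many perturbed terms at once is familiar from border rank constructions such as Sch\"onhage's \cite{Sc}. Step 1 of Lemma \ref{lem:first} is a form of the method of fundamental solutions \cite{BB}, applied to a Cauchy integral with real density \cite{Mu}. Lower bounds from sign patterns go back to Warren \cite{War}, and Maiorov and Meir \cite{MM} used them for shallow sigmoidal networks. Telgarsky \cite{Te} applied Newman's theorem to replace networks by rational functions. The differential equation of the activation, used in Step 4 of Theorem \ref{thm:lower}, also underlies the bounds of Karpinski and Macintyre \cite{KM}.

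Our results have three main limitations. First, for fixed $k$ the lower bound requires a bound on the weights. In terms of the error $\epsilon$, two-layer networks may have weights as large as $\exp(\epsilon^{-o(1)})$, but we do not know whether this condition can be dropped. Second, for $d\ge2$ we attain the exact constant only for polyellipses, although the lower bound covers all products of admissible sets. Third, the results are asymptotic and the construction relies on cancellation between very large weights. They describe what the architecture can express, and do not say that training finds such networks.

\appendix
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section{Auxiliary results}

\begin{lemma}\label{lem:rat}
For $K\ge1$ and $0<\delta<1/2$ there is a real rational function $\tilde\sigma$ of degree $O(\ln^4(K/\delta))$ with $|\sigma-\tilde\sigma|\le\delta$ on $[-K,K]$.
\end{lemma}
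\begin{proof}
Let $t=\ln(8/\delta)$ and $h(u)=(|u+t|-|u-t|)/2$. Then $|\sigma-\sigma\circ h|\le2e^{-2t}\le\delta/3$ on $\R$.

Newman \cite{Ne} proved that, for $q\ge5$, some rational function of degree at most $q$ approximates $|u|$ on $[-1,1]$ with error at most $3e^{-\sqrt q}$. After rescaling, this gives a rational $\tilde h$ of degree $O(\ln^2(K/\delta))$ with $|h-\tilde h|\le\delta/3$ on $[-K,K]$.

The function $\sigma$ is bounded on the strip $|\operatorname{Im}u|\le1$, which contains $(t+1)E_r$ for $r=1+1/(t+1)$. By \eqref{eq:cheb}, a polynomial $p$ of degree $O(t^2)$ approximates $\sigma$ on $[-t-1,t+1]$ with error at most $\delta/3$. Since $\sigma$ is $1$-Lipschitz, $\tilde\sigma=p\circ\tilde h$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:warren}
Let $M>V\ge1$ and $\Delta\ge1$ be integers. Consider at most $2^V$ maps of the form $(p_1/p_0,\dots,p_M/p_0)$, where the $p_i$ are real polynomials of degree at most $\Delta$ in $V$ variables and each map is defined where $p_0\ne0$. Suppose that every point of $[0,1]^M$ is within $\xi$, in the maximum norm, of a value of one of these maps. Then
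\[
\xi\ge\tfrac14(16e\Delta M)^{-V/(M-V)} .
\]
\end{lemma}
\begin{proof}
We use Warren's theorem \cite[Theorem 3]{War}: a family of $m\ge V$ real polynomials of degree at most $\Delta'$ in $V$ variables realizes at most $(4e\Delta'm/V)^V$ sign vectors in $\{-1,1\}^m$.

Let $J_0=(16e\Delta M)^{V/(M-V)}$ and $J=\lfloor J_0\rfloor+1\le2J_0$. Suppose that $\xi<1/(2J)$, and divide $[0,1]^M$ into $J^M$ equal cubes. The interior of each cube then contains a value of one of the maps. For a fixed map, values in the interiors of different cubes give different sign vectors, without zero entries, of the $MJ$ polynomials
\[
p_0\,(p_i-jp_0/J),\qquad1\le i\le M,\quad1\le j\le J .
\]
These have degree at most $2\Delta$. Hence $J^M\le2^V(8e\Delta MJ/V)^V\le(16e\Delta M)^VJ^V$, which gives $J\le J_0$, a contradiction. So $\xi\ge1/(2J)\ge1/(4J_0)$.
\end{proof}

\end{document}
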